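# Iterated-Logarithm Laws for Overfitting in Poisson NMF with the Shifted Log Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson non-negative matrix factorization (NMF) with the shifted log link depends on a shift $c$. Weine, Carbonetto, Irizarry and Stephens found that its maximized likelihood drifts upward as $c$ decreases, and proposed that a small shift adds effective parameters. We measure this effect when every link is correct: the data are an $n\times p$ matrix of independent Poisson$(\mu)$ counts, with $n\le p$ of the same order, $\mu\le 1$, and polynomially many counts per row. Fix the rank $K$, and suppose that $T=\log(1+\mu/c)$ is at most a small power of $p$. If $K\le 2$ or $T$ is bounded, the maximized log-likelihood exceeds that of the truth by an amount of order $p$. If $T\to\infty$ and $\mu T^K\le 1$, the excess is $(1+o(1))\,p\log\log T$ for $K=3$. For $K\ge4$ it lies asymptotically between $1/e$ and $1$ times $\frac{K-3}{2}\,p\log T$. In this setting, a small shift multiplies the effective number of parameters by an unbounded factor exactly when $K\ge 3$.

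## 1. Introduction

Poisson NMF (Lee and Seung, 1999) models a count matrix $\mathbf Y$ through non-negative matrices $\mathbf L$ and $\mathbf F$ with $K$ columns. In the log1p NMF model of Weine et al. (2026), the counts are independent, with

$$y_{ij}\sim\text{Poisson}(\lambda_{ij}),\qquad \max(1,c)\log(1+\lambda_{ij}/c)=(\mathbf L\mathbf F^\top)_{ij}. \tag{1}$$

Standard Poisson NMF is the case $c=\infty$.

The number of parameters in (1) does not depend on $c$, so one might hope to choose $c$ by comparing likelihoods. In simulations, however, Weine et al. (Section 5.1.2) saw the likelihood rise slowly as $c$ became very small, even for data generated with $c=\infty$. They suggested that small $c$ has more "effective" parameters. As evidence they proved that, for $K=2$ and $c\to0^+$, the curve of achievable rate profiles can be longer than under any standard NMF model. This leaves open whether the extra flexibility raises the likelihood, and by how much.

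We answer these questions for sparse matrices with a constant mean. First, we bound the overfitting from above at every rank (Theorem 1). At rank two the shift changes it by at most a constant factor. Second, we construct fits whose overfitting per parameter grows like $\log\log\log(\mu/c)$ at rank three and like $\log\log(\mu/c)$ at higher ranks (Theorem 2). The two bounds have the same leading constant at rank three, and are within a factor $e$ of each other at every higher rank.

The upper bound is the harder part, because both $\mathbf L$ and $\mathbf F$ are chosen after seeing the data and the fitted rates may be far from the truth. Its proof borrows several ideas: bracketing of likelihood ratios (Wong and Shen, 1995), rank bounds from diagonal dominance (see Alon, 2009), maximum-volume bases (see Awerbuch and Kleinberg, 2008), and the sampling lemma of Gärtner and Welzl (2001). It also uses a covering theorem of Arya, da Fonseca and Mount (2024).

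## 2. Overfitting in log1p NMF, and connections to existing results

Throughout, the $y_{ij}$ are independent Poisson$(\mu)$ variables. A constant matrix has rank one under every link, so (1) is correctly specified for all $c$ and $K$, and any improvement on the truth is overfitting.

Put $T=\log(1+\mu/c)$. After rescaling $\mathbf L$, the rates in (1) are $\lambda_{ij}=\mu\rho_{ij}$, where

$$\rho_{ij}=\phi(x_{ij}),\qquad x_{ij}=(\mathbf L\mathbf F^\top)_{ij},\qquad \phi(x)=\frac{e^{Tx}-1}{e^T-1},$$

and $\phi(x)=x$ when $T=0$. The log-likelihood relative to the truth, which we call the *gain*, is

$$G(\rho)=\sum_{i,j}\big[y_{ij}\log\rho_{ij}-\mu(\rho_{ij}-1)\big].$$

We study $\Delta_K(c)=\sup_{\mathbf L,\mathbf F\ge0}G(\rho)$. In a regular model, twice the maximal gain is asymptotically chi-squared, with one degree of freedom per parameter. We therefore read $2\Delta_K(c)$ as an effective number of parameters.

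It is often convenient to use the coordinate $\eta=T(x-1)$, which satisfies

$$e^{\eta}=(1-e^{-T})\rho+e^{-T},\qquad \eta\ge -T. \tag{2}$$

For large $T$, $\eta$ acts as a log-fold change from the truth. Non-negativity puts a floor under it, and decreasing $c$ lowers the floor.

We fix $K$, $C_0\ge1$ and $\gamma\in(0,1)$, and let $p\to\infty$. The quantities $n,\mu,c$ may vary with $p$, subject to

$$n\le p\le C_0n,\qquad p^{\gamma-1}\le\mu\le1,\qquad T\le p^{\gamma/40}. \tag{A}$$

The last condition allows $c=\infty$ and every polynomially small $c$.

### 2.1 Expressivity of log1p NMF

The closest earlier result is the arclength comparison of Weine et al. (2026, Appendix J). It concerns one fixed $\mathbf F$ with two columns, in the limit $c\to0^+$, and involves no data. Our rank-three construction adapts their staircase of geometrically spaced scales.

### 2.2 Likelihood ratios in non-regular models

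Slowly diverging likelihood ratios go back to Hartigan's (1985) work on mixtures. Closer to our setting, Chardon, Pathak and Zhivotovskiy (2026) found the worst-case likelihood ratio for logistic regression with $n$ observations. At a fixed confidence level it has order $1$ in dimension one, $\log\log\log n$ in dimension two, and $d\log(en/d)$ in dimension $d\ge3$.

Our results have a similar three-way split. In their problem the design is fixed before the responses are drawn, and the divergence is in the sample size. Here the design is itself fitted, and the divergence is in the shift.

### 2.3 Other low-rank models

Haberman (1981) obtained the null law of the likelihood ratio for a log-bilinear term in a table of fixed size. Hayashi, Maeda and Esaki (2026) bound the Bayesian effective dimension of standard NMF, also at fixed size. Chanpuriya et al. (2020) showed that low-rank logistic models can reproduce bounded-degree graphs exactly. None of these results involves a shift.

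## 3. Results

### 3.1 An upper bound at every rank

Define $r_K(T)=0$ for $K\le2$, and

$$r_K(T)=\frac{K-3}{2}\log(1+T)+\log\log(e+T)\qquad\text{for }K\ge3 .$$

**Theorem 1.** *Assume (A) and let $\theta\in[1/2,1)$. There is a constant $C=C(K,C_0,\gamma,\theta)$ such that, with probability tending to one,*

$$\frac p3\le\Delta_K(c)\le \frac{p\,r_K(T)}{\theta}+Cp .$$

*Proof.* See Appendix A for the left inequality and Appendix B for the right. ∎

The coefficient $(K-3)/2$ has the following informal explanation. Any gain beyond $O(p)$ comes from a few special rows (or columns), on which each column tries to concentrate its rate at its own non-zero counts. A column has $K$ parameters with which to do this.

- One parameter is fixed by the need to fit the ordinary rows.
- Some columns have too many counts in the special rows to benefit, so the model must also contain a nearly flat profile. The distance from that profile is a second parameter. It has only about $\log T$ distinguishable values.
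- The remaining $K-2$ parameters range over a convex body, whose boundary has about $T^{(K-3)/2}$ distinguishable pieces.

The gain per column is at most about the logarithm of the number of choices.

### 3.2 Matching constructions

**Theorem 2.** *Assume (A), $T\to\infty$ and $\mu T^K\le1$. Then, with probability tending to one,*

$$\Delta_K(c)\ge\begin{cases}(1-o(1))\,p\log\log T,&K=3,\\[4pt] \big(\frac1e-o(1)\big)\frac{K-3}{2}\,p\log T,&K\ge4.\end{cases}$$

*Proof.* See Appendix A. ∎

Letting $\theta\to1$ in Theorem 1 shows that, under these hypotheses,

$$\frac{\Delta_3(c)}{p\log\log T}\to1,\qquad\quad \frac1e-o(1)\le\frac{2\Delta_K(c)}{(K-3)\,p\log T}\le1+o(1)\quad(K\ge4),$$

in probability. For example, let $n=p$ and $\mu=p^{-1/2}$. Standard NMF has a gain of order $p$ at every fixed rank. With $c=1/p$, the gain has order $p$ at rank two, $p\log\log\log p$ at rank three, and $p\log\log p$ at rank four.

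### 3.3 Choosing $c$ by likelihood

**Corollary 3.** *Let $K\ge3$, let $c$ satisfy the hypotheses of Theorem 2, and let $c'\in[\mu,\infty]$. Then*

$$\frac{\Delta_K(c)-\Delta_K(c')}{K(n+p)}\to\infty\quad\text{in probability}.$$

*For $K\le2$, this ratio is bounded in probability for any two shifts satisfying (A).*

*Proof.* The shift $c'$ has $T\le\log2$. Apply Theorems 1 and 2. ∎

Both models contain the truth and have the same parameter count. For $K\ge3$, AIC and BIC therefore also choose the small shift, by a margin that is an unbounded multiple of that count.

## 4. Discussion

In the setting studied here, the explanation proposed by Weine et al. is correct for $K\ge3$: lowering $c$ adds effective parameters, at an iterated-logarithmic rate. Their rank-two comparison, on the other hand, cannot be strengthened to an unbounded effect on the likelihood per parameter under (A).

The results are asymptotic and concern the global maximum, without size factors, under a constant truth. They identify a mechanism, but we do not claim that it accounts numerically for the simulations of Weine et al., where $T$ is modest and the truth has structure. The leading constant for $K\ge4$ remains undetermined within a factor $e$.

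## Appendix A. Proofs of the lower bounds

For the left inequality in Theorem 1, fit each column by its sample mean. This fit has rank one under every link. The gains of the columns are independent, identically distributed and non-negative. Since $n\mu\to\infty$, their law converges to that of $\chi_1^2/2$. Truncation and Chebyshev's inequality show that their sum exceeds $p/3$ with probability tending to one.

For Theorem 2, we first show that signed factors of limited size fit inside the non-negative model.

**Lemma 4.** *Let $k=K-1\ge1$ and $U,V>0$. Suppose that $u_i,v_j\in\mathbb R^k$ satisfy $\|u_i\|_\infty\le U$ and $\|v_j\|_\infty\le V$, and that $T\ge3kUV$. Then some non-negative $\mathbf L,\mathbf F$ with $K$ columns give $\eta_{ij}=u_i\cdot v_j$ for all $i,j$.*

*Proof.* Set

$$\mathbf f_{j\cdot}=(v_j+V\mathbf 1,\;kV-\mathbf 1\cdot v_j),\qquad T\,\mathbf l_{i\cdot}=(u_i,0)+s_i\mathbf 1,\qquad s_i=\frac{T-V\,\mathbf 1\cdot u_i}{2kV}.$$

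Since $s_i\ge U$, both vectors are non-negative. The entries of $\mathbf f_{j\cdot}$ sum to $2kV$, so $Tx_{ij}=T+u_i\cdot v_j$. ∎

**Proof of Theorem 2.** Suppose that $T\ge1$ and that a column has $\eta_i\ge0$ wherever $y_i>0$. By (2), its gain is at least

$$\sum_iy_i\eta_i-2\mu\sum_i(e^{\eta_i}-1)^+. \tag{3}$$

Below, all unspecified $u_i$ and $v_j$ are zero. The corresponding entries have zero gain.

*The case $K\ge4$.* Let $q=K-3$ and $N=\lfloor\sqrt T/\log T\rfloor$. Assign $\lceil1/(\mu N^q)\rceil$ rows to each label $a\in\{1/N,2/N,\dots,1\}^q$, and give them $u=(1,a,\|a\|_2^2)$. Since $\mu N^q\to0$, this uses $(1+o(1))/\mu\le n$ rows.

Suppose that a column has total count one in these rows, at label $a^*$. Choose its $v$ so that

$$u\cdot v=\big(1-N^2\|a-a^*\|_2^2\big)\,q\log N .$$

Then $\|v\|_\infty=O(N^2\log N)=o(T)$, so Lemma 4 applies. The value of $\eta$ is $q\log N$ at label $a^*$ and is non-positive at every other label. By (3), the column gains at least $q\log N-4=(q/2-o(1))\log T$. Columns qualify independently, each with probability $1/e+o(1)$.

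*The case $K=3$.* Let $N=\lfloor\frac12\log T\rfloor$ and $H=\sqrt{\log N}$. Assign $\lceil H/(\mu N)\rceil\le 2H/(\mu N)$ rows to each step $s\in\{1,\dots,N\}$, and give them $u=4^{-s}(1,s)$. This uses at most $2H/\mu\le n$ rows.

With probability at least $1-e^{-H}$, a column has a count in these rows. Let $s^*$ be the first step containing one, and take $v=4^{s^*}(\log N)(1-s^*,1)$. Then $\|v\|_\infty\le4^NN\log N=o(T)$, and

$$u\cdot v=4^{s^*-s}(1+s-s^*)\log N .$$

This is non-positive for $s<s^*$ and equals $\log N$ at $s^*$. At $s=s^*+t$ with $t\ge0$ it lies in $[0,2^{-t}\log N]$, so $e^\eta-1\le2^{-t}N$ there. By (3), the column gains at least $\log N-8H=(1-o(1))\log\log T$.

In both cases, Chebyshev's inequality for the number of qualifying columns completes the proof. ∎

## Appendix B. Proof of the upper bound

Large constants $C$ and small constants $\kappa>0$ depend only on $K,C_0,\gamma,\theta$, and may change between occurrences. Powers, maxima ($\vee$) and inequalities of arrays are entrywise. We also write $G$ for the gain summed over a subset of the entries.

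### B.1 Moderate entries

For a non-random array $u\ge0$ we have $\mathbb Ee^{G(u)}=1$. We use this, and a monotonicity property, in the form

$$\mathbb P(G(u)>t)\le e^{-t},\qquad G(v)\le G(u)+\mu\sum(u-v)\quad\text{if }0\le v\le u. \tag{4}$$

Let $h(\rho)=\theta\rho+1-\theta-\rho^\theta\ge0$ and $D(\rho)=\mu\sum h(\rho)$. Expanding both sides gives

$$\theta G(\rho)=G(\rho^\theta)-D(\rho). \tag{5}$$

Put $z=(1+T)(x-1)$ and $\delta=1/(2K+2)$. Call an entry *moderate* if $|z|\le1/2$. We have

$$\frac{d\rho}{dz}=\frac{T}{(1+T)(1-e^{-T})}\,e^{Tz/(1+T)},$$

and the first factor lies in $[1/2,1]$. Hence moderate entries have $\rho\in[1/2,2]$ and $d\rho/dz\in[1/4,2]$, for every $T\ge0$. The function $h$ satisfies $h(1)=h'(1)=0$ and $h''>0$, and grows linearly. Consequently,

$$h(\rho)\ge\kappa z^2\ \text{ if }|z|\le\tfrac12,\qquad h(\rho)\ge\kappa(1+\rho)\ \text{ if }|z|>\delta. \tag{6}$$

**Lemma 5.** *Consider a family of vectors $z$ in a subspace of dimension at most $K+1$. Suppose that each has at most $w\ge1$ coordinates with $|z_i|>\delta$. Then there is a set of at most $2(K+1)w$ coordinates outside which every vector in the family is moderate.*

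*Proof.* Let $I$ be the set of coordinates at which some vector is not moderate, and choose such a vector $z^{(i)}$ for each $i\in I$. Join distinct $i,i'\in I$ if $|z^{(i)}_{i'}|>\delta$ or $|z_i^{(i')}|>\delta$. This graph has average degree at most $2w-2$.

If $|I|>2(K+1)w$, Turán's theorem gives an independent set of size $K+2$. On that set the matrix $(z^{(i)}_{i'})$ is strictly diagonally dominant, because $(K+1)\delta=1/2$. It therefore has rank $K+2$, a contradiction. ∎

Every finite set of vectors contains a basis of its span in which all its members have coordinates in $[-1,1]$. To see this, take a basis of maximum volume and apply Cramer's rule. We call such a basis *maximal*.

**Lemma 6.** *Let $\mathcal Z$ be a non-random family of arrays with all entries moderate. Suppose that either (i) $\mathcal Z$ lies in a subspace of dimension at most $K+1$, and $k=1$; or (ii) $\mathcal Z$ consists of $n'\times p'$ matrices of rank at most $K+1$, and $k=n'+p'$. Then, for $t\ge0$,*

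$$\mathbb P\Big(\sup_{\mathcal Z}G(\rho^\theta)>C(k+t)\Big)\le e^{-t}.$$

*Proof.* The function $\chi(z)=\theta\log\rho$ vanishes at $0$ and has derivative in $[1/16,4]$ on $[-1/2,1/2]$. Thus

$$G(\rho^\theta)\le\langle y-\mu,\chi(z)\rangle-\kappa\mu\|z\|_2^2 .$$

For $\varepsilon\le1$, the set $\mathcal Z_\sigma=\{z\in\mathcal Z:\|z\|_2\le\sigma\}$ splits into at most $(C/\varepsilon)^{Ck}$ parts of $\ell_2$-diameter at most $\varepsilon\sigma$ and $\ell_\infty$-diameter at most $\varepsilon$. It suffices to find one partition for each norm and intersect them. In case (i) this is the usual volume bound. In case (ii), write $z=\mathbf U\mathbf V^\top$ and take nets for the two factors, choosing $\mathbf U$ orthonormal for $\ell_2$ and a maximal basis of the columns of $z$ for $\ell_\infty$.

By Bernstein's inequality, a fixed array $a$ satisfies $\langle y-\mu,a\rangle\le\sqrt{2\mu t}\,\|a\|_2+t\|a\|_\infty$ with probability at least $1-e^{-t}$. Chain along the partitions with $\varepsilon=2^{-s}$, using deviation parameter $Ck(s+1)+t$ at level $s$. The links at that level have norms at most $C2^{-s}\sigma$ and $C2^{-s}$. So, with probability at least $1-e^{-t}$,

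$$\sup_{\mathcal Z_\sigma}\langle y-\mu,\chi(z)\rangle\le C\big(\sigma\sqrt{\mu(k+t)}+k+t\big).$$

Apply this for $b=0,1,2,\dots$, with $\mu\sigma^2=4^b(k+t)$ and with $t+b+1$ in place of $t$. On the innermost ball the gain is at most $C(k+t)$. On shell $b\ge1$ it is at most $\big(C2^b(b+2)-\kappa4^{b-1}\big)(k+t)\le C(k+t)$. ∎

### B.2 Envelopes for one column

A *column model of dimension $d$*, where $d\le K$, is a non-empty finite set $\mathcal X\subset\mathbb R^m_{\ge0}$ such that:

- $\mathcal X$ lies in a subspace of dimension at most $K$;
- the first coordinate of every $x\in\mathcal X$ is moderate;
- every $x\in\mathcal X$ is within $\ell_\infty$-distance $(1+T)^{-3}$ of one subspace $W$ of dimension at most $d$.

A vector $x^0\in\operatorname{conv}\mathcal X$ is *$B$-flat* on a set of rows if $|\eta_i(x^0)|\le B$ on those rows.

**Lemma 7.** *Let $\mathcal X$ be a column model of dimension $d$, let $I$ be a set of rows, and let $A,B\ge2$. Suppose that $\mu\sum_{i\in I}(1+\rho_i)\le A$ on a subset $\mathcal X'\subset\mathcal X$. Then there is a set $\mathcal U\subset\mathbb R^I_{\ge0}$ such that every $x\in\mathcal X'$ has an* envelope *$u\in\mathcal U$, meaning that*

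$$u\ge\rho^\theta\ \text{ on }I,\qquad \mu\sum_{i\in I}(u_i-\rho_i^\theta)\le C.$$

*One can take $|\mathcal U|$ to be at most*

*(a) $CA^C(1+T)^K$ in general;*

*(b) $CA^C$ if $d\le2$;*

*(c) $C(AB)^Ce^{r_d(T)}$ if some $x^0\in\operatorname{conv}\mathcal X$ is $B$-flat on $I$.*

*Proof of (a).* Let $\nu=A^{-2}$ and $\tau=\nu(1-\theta)/(1+T)$. For numbers $x,w\ge0$, write $S=1+\phi(x)+\phi(w)$. We have

$$\phi(x+\tau w)=e^{T\tau w}\phi(x)+\phi(\tau w).$$

Convexity gives $\phi(\tau w)\le\nu S$. Since $e^{Tw}\le e^TS$, we also have $e^{T\tau w}\le(eS^{1-\theta})^\nu\le1+e\nu S^{1-\theta}$. As $t\mapsto t^\theta$ is subadditive and $\theta\ge1/2$,

$$\phi(x+\tau w)^\theta\le\phi(x)^\theta+4\sqrt\nu\,S. \tag{7}$$

Take a maximal basis of $\mathcal X'$ restricted to $I$, and let $w$ be the entrywise maximum of its members. Then $\mu\sum_I\phi(w_i)\le KA$. Partition the cube of coordinates into boxes of side $\tau/K$. Any $x,x'$ in the same box satisfy $x'\le x+\tau w$. By (7), the entrywise maximum of $\rho^\theta$ over the members of a box is an envelope for each of them. There are at most $(C/\tau)^K$ boxes.

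*Proof of (b) and (c).* Put $\varepsilon=\varepsilon_0/A$, where $\varepsilon_0$ is a small constant. The constants multiplying $\varepsilon$ below do not depend on $\varepsilon_0$, which is chosen last. If $T\le1/\varepsilon$, part (a) suffices, so assume $T>1/\varepsilon$.

By (2), $\rho^\theta\le(1+2e^{-T})e^{\theta\eta}$ and $e^{\theta\eta}\le\rho^\theta+e^{-T/2}$. Since $T>A$, it is enough to find envelopes for $e^{\theta\eta}$ and multiply them by $1+2e^{-T}$. All sums below are over $I$. We know that $\eta\ge-T$, $\mu|I|\le A$ and $\mu\sum e^{\eta_i}\le A$.

Fix $\theta<\theta_2<\theta_1<1$. Call a vector $\omega\ge0$ a *ceiling* if $\mu\sum e^{\theta_2\omega_i}\le CA$. A maximum of boundedly many ceilings is a ceiling. If $\omega$ is a ceiling and $\zeta\le\omega$, then

$$|\zeta'-\zeta|\le C\varepsilon(1+|\zeta|+\omega)\quad\Longrightarrow\quad\mu\sum\big|e^{\theta\zeta'_i}-e^{\theta\zeta_i}\big|\le C. \tag{8}$$

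Indeed, with $s_i=C\varepsilon(1+|\zeta_i|+\omega_i)$, the $i$th term is at most $s_ie^{\theta\zeta_i+s_i}$. For small $\varepsilon_0$ this is at most $C\varepsilon e^{\theta_2\omega_i}$, both when $\zeta_i<0$ and when $0\le\zeta_i\le\omega_i$.

Call a change of $\eta$ *small* if each coordinate in $I$ moves by at most $C\varepsilon(1+|\eta_i|)$. After at most three small changes, the resulting vector $\zeta$ satisfies

$$|\eta-\zeta|\le C\varepsilon(1+|\zeta|),\qquad\zeta\ge-2T,\qquad\mu\sum e^{\theta_1\zeta_i}\le CA. \tag{9}$$

*Step 1: scaling about the origin.* Move each $x$ to a nearest point of $W$. Then multiply it by a factor in $[1,1+\varepsilon/T]$ so that $x_1$ becomes an integer power of $1+\varepsilon/T$. Both changes are small. Since $x_1=1+O(1/T)$, the results lie in at most $CA$ affine spaces $\Pi=\{x\in W:x_1=\text{const}\}$, each of dimension at most $d-1$.

*Step 2: scaling about the flat vector.* This step is used only for (c) with $d\ge3$. Fix $\Pi$. Move $x^0$ into $W$, and then into $\Pi$ by a factor $1+O(1/T)$. Its coordinate vector $\eta^0$ then satisfies $|\eta^0|\le CB$ on $I$.

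For the points that Step 1 placed in $\Pi$, consider the differences $v=\eta-\eta^0$ on $I$. They span at most $d-1$ dimensions. Take a maximal basis of them, and let $\|v\|\le1$ be the largest absolute coordinate of $v$ in this basis. The basis vectors are bounded in absolute value by $2T+CB+\omega$, for one ceiling $\omega$.

Points with $\|v\|\le\varepsilon/(TB)$ therefore differ from one another by at most $C\varepsilon(1+\omega)$. Take one of them as $\zeta$, and enlarge $\omega$ so that $\zeta\le\omega$. By (8), the single vector $\exp\{\theta[\zeta+C\varepsilon(1+|\zeta|+\omega)]\}$ is an envelope for all the original vectors in this group.

For each remaining point, multiply $v$ by a factor in $[1,1+\varepsilon/B]$ so that $\|v\|$ becomes an integer power of $1+\varepsilon/B$. This is a small change, because $|v_i|\le|\eta_i|+CB$. At most $CAB\log(ABT)$ powers occur, and each sphere of the norm lies in at most $2K$ affine spaces of dimension at most $d-2$.

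*Step 3: covering an affine piece.* Let $\mathcal C$ be the convex hull of the vectors $\zeta$ in one of the resulting affine spaces, and let $q$ be its dimension. The last two bounds in (9) hold throughout $\mathcal C$. We claim that $\mathcal C$ is covered by at most $CA^CT^{(q-1)^+/2}$ brackets $[\zeta^-,\zeta^+]$, each with $\zeta^+$ below a ceiling and with

$$\mu\sum\big(e^{\theta\zeta_i^+}-e^{\theta\zeta_i^-}\big)\le C .$$

If $q\le1$, then $\mathcal C$ is a segment, along which each $e^{\theta\zeta_i}$ is monotone. The total $\ell_1$-variation of $\mu e^{\theta\zeta}$ is thus at most $CA$. Cut the segment into at most $CA$ pieces of variation at most one. The endpoints of the segment supply a ceiling.

If $q\ge2$, we use the following theorem of Arya, da Fonseca and Mount (2024).

> Let $\mathcal C\subset\mathbb R^q$ be a convex body, let $0<\beta\le1$, and let $\mathcal C'$ be the dilate of $\mathcal C$ by $1+\beta$ about its centroid. Then $\mathcal C$ is covered by $2^{O(q)}\beta^{-(q-1)/2}$ convex bodies whose twofold dilates about their own centroids lie in $\mathcal C'$.

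Take $\beta=\varepsilon_0/T$. The centroid is at least $-2T$ in every coordinate, so each point of $\mathcal C'$ is at most $(1+\beta)\zeta+2$ for some $\zeta\in\mathcal C$. The positive part of such a point is therefore a ceiling.

Write a covering body as $o+Q$, where $Q$ has centroid zero. Choose an origin-symmetric parallelepiped $P$ with $P\subset Q\subset CP$. Cover $o+Q$ by at most $C\varepsilon^{-q}$ sets $\zeta+\varepsilon P$ with $\zeta\in o+Q$. Since $\zeta+P\subset o+2Q\subset\mathcal C'$, the entrywise maximum $\omega$ of zero and the vertices of $\zeta+P$ is a ceiling. By symmetry of $P$, the set $\zeta+\varepsilon P$ lies in the bracket with $\zeta^\pm=\zeta\pm\varepsilon(\omega-\zeta)$. Here $\zeta^+\le\omega$, and (8) proves the claim.

*Step 4: counting.* The maps $t\mapsto t\pm C\varepsilon(1+|t|)$ are increasing. Applying them to $\zeta^\pm$ gives a wider bracket, which by (9) contains the original vectors $\eta$. By (8) at both ends, the upper end of the wider bracket yields an envelope.

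For (b), Step 1 leaves $q\le1$, and we obtain $CA^C$ envelopes. For (c) with $d\ge3$, Steps 1 and 2 leave $q\le d-2$, and we obtain $C(AB)^C\,T^{(d-3)/2}\log T$ envelopes. ∎

### B.3 The gain of a column model

Fix a column model $\mathcal X$ of dimension $d$, and let $y$ be one column of counts. Put $a_0=(1-\theta)/3$, and define

$$\Gamma=\max_{\mathcal X}\Big[G(\rho^\theta\vee a_0)-\tfrac14D(\rho)\Big],\qquad \Xi=\min_{\mathcal X}\Big[\tfrac14D(\rho)+\sum_{i:\,y_i>0}y_i\log^+\frac{a_0}{\rho_i^\theta}\Big].$$

If $\rho_i^\theta<a_0$ then $h(\rho_i)\ge2a_0$, so $\mu\sum(a_0-\rho_i^\theta)^+\le D(\rho)/2$. Together with (5), this gives

$$\max_{\mathcal X}\theta G(\rho)\le\Gamma-\Xi. \tag{10}$$

The next two lemmas show that a flat vector keeps $\Gamma$ small, and that a model without a flat vector pays for this through $\Xi$.

**Lemma 8.** *Let $t\ge0$.*

*(i) We have $\mathbb P\big(\Gamma>K\log(1+T)+C(1+t)\big)\le e^{-t}$.*

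*(ii) Suppose that some vector in $\operatorname{conv}\mathcal X$ is $B$-flat outside a set $E$ of rows, where $B\ge2$ and $\mu|E|\le1$. Then*

$$\mathbb P\big(\Gamma>r_d(T)+C(\log B+t)\big)\le e^{-t}+\mu|E| .$$

*Proof.* We prove (ii). Part (i) is the same argument with $E=\emptyset$ and Lemma 7(a).

Except with probability at most $\mu|E|$, the column vanishes on $E$. Those rows then contribute at most $\mu|E|\le1$ to any gain.

For $A=2,4,8,\dots$, let $\mathcal X_A=\{x\in\mathcal X:D(\rho)\le A\}$. By (6) and Lemma 5, all its members are moderate outside a non-random set $I_A$ with $\mu|I_A|\le CA$. By (6) again, they satisfy $\mu\sum_{I_A}(1+\rho_i)\le CA$.

On $I_A\setminus E$, apply Lemma 7(c), and then (4) to the arrays $u\vee a_0$. Outside $I_A\cup E$ we have $\rho^\theta\vee a_0=\rho^\theta$, and Lemma 6(i) applies. Thus, outside a further event of probability $e^{-t}/A$,

$$G(\rho^\theta\vee a_0)\le r_d(T)+C(\log B+t+\log A)\quad\text{on }\mathcal X_A .$$

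These probabilities sum to $e^{-t}$. For each $x$, use the least $A$ with $x\in\mathcal X_A$. Then $A\le2+2D(\rho)$, so $C\log A-D(\rho)/4$ is bounded above by a constant. ∎

**Lemma 9.** *Let $M\ge2K+3$ be an integer and let $B\ge M$. If $\mathbb P(\Xi>B)\le\frac12M^{-K-1}$, then some vector in $\operatorname{conv}\mathcal X$ is $CB$-flat outside a set $E$ with $\mu|E|\le(2K+3)/M$.*

*Proof.* Let $\mathcal C=\operatorname{conv}\{x\in\mathcal X:D(\rho)\le4B\}$, a non-empty compact set of dimension at most $K$. By (2), $e^\eta\ge\min(\rho,1)$. So there is a constant $C_1$ such that, whenever $\Xi\le B$, some $x\in\mathcal C$ has $\eta_i\ge-C_1B$ at every row with $y_i>0$. Call a multiset of rows *feasible* if some $x\in\mathcal C$ meets this constraint at all of its rows.

Let $S$ contain each row an independent Poisson$(M\mu)$ number of times. Keeping each point of $S$ with probability $1/M$ produces a copy of $y$. If $S$ is infeasible, Helly's theorem gives an infeasible subset of at most $K+1$ points. All of these are kept with probability at least $M^{-K-1}$, and then $\Xi>B$. Hence $S$ is feasible with probability at least $1/2$.

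For feasible $S$, let $x(S)$ be the unique point of least Euclidean norm in $\mathcal C$ that meets its constraints. Call a point $s\in S$ *essential* if $S\setminus s$ is feasible and $x(S\setminus s)$ violates the constraint of $s$. There are at most $K+1$ essential points:

- If $S$ is infeasible, they all lie in the subset given by Helly's theorem.
- If $S$ is feasible, Helly's theorem gives at most $K+1$ points whose constraints exclude every point of $\mathcal C$ of smaller norm than $x(S)$. Deleting any other point leaves $x(S)$ unchanged.

The Mecke formula for Poisson processes now gives

$$M\mu\;\mathbb E\big[\mathbf 1\{S\text{ feasible}\}\cdot\#\{i:\eta_i(x(S))<-C_1B\}\big]=\mathbb E\,\#\{\text{essential points}\}\le K+1 .$$

Thus some $x^0\in\mathcal C$ violates at most $2(K+1)/(M\mu)$ constraints.

Finally, $\mu\sum(\rho_i-2)^+$ is convex in $x$, and by (6) it is at most $CB$ on $\mathcal C$. So $x^0$ has $\rho_i\le2+CBM$ outside at most $1/(M\mu)$ further rows. There $\eta_i\le\log(2+CBM)\le CB$, by (2). ∎

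**Proposition 10.** *Fix a column model of dimension $d$, and let $G_1,\dots,G_{p'}$ be the gain functions of $p'\le p$ independent columns. Then, for large $p$,*

$$\mathbb P\Big(\sum_j\max_{\mathcal X}\theta G_j(\rho)>p\,r_d(T)+Cp\Big)\le2\exp(-p^{1-\gamma/7}).$$

*Proof.* Put $b=p^{\gamma/7}$ and $\xi=\mathbb E\min(\Xi,b)$. For an integer $M\ge2K+3$, let $B=2(2+\xi)M^{K+1}$. We claim that

$$\mathbb P\big(\Gamma>r_d(T)+C\log((2+\xi)M)\big)\le C/M .$$

If $B<b$, Markov's inequality verifies the hypothesis of Lemma 9, and the claim follows from Lemma 8(ii) with $t=\log M$. If $B\ge b$, then $\log(1+T)\le C\log B$ by (A), and it follows from Lemma 8(i).

Thus $\Gamma$ is stochastically dominated by $r_d(T)+C\log(2+\xi)+CZ$, with $Z$ standard exponential. With probability at least $1-e^{-p}$,

$$\sum_j\Gamma_j\le p'\big(r_d(T)+C\log(2+\xi)\big)+Cp .$$

Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb Ee^{-\min(\Xi,b)/b}\le e^{-\xi/(2b)}$. So, with probability at least $1-e^{-p/b}$,

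$$\sum_j\Xi_j\ge p'\xi/2-p .$$

Now use (10) and the fact that $C\log(2+\xi)-\xi/2$ is bounded above. ∎

### B.4 Proof of the upper bound in Theorem 1

*Step 1: discretization.* With probability tending to one, $\sum y_{ij}\le2p^2$. On this event, a fit whose largest entry is $\rho_{\max}\ge1$ has

$$G\le2p^2\log\rho_{\max}-\mu\rho_{\max}+p^2 .$$

So $G\ge0$ forces $\rho_{\max}\le p^4$ for large $p$. It follows that $x_{ij}\le p^4$, and by (2) that $x_{ij}\le1+4\log p$ if $T\ge1$.

Scale the factors so that each column of $\mathbf F$ has maximum one. The entries of $\mathbf L$ then obey the bounds just given for $x_{ij}$. Round all entries of both matrices up to multiples of $p^{-12}$. Each $x_{ij}$ grows by at most $Cp^{-8}$. Since $\phi'\le1+T\phi$, each $\rho_{ij}$ grows by at most $Cp^{-3}$, and the gain falls by at most one.

It therefore suffices to bound the gain of these *grid fits* when $G\ge-1$. In a grid fit, each row of $\mathbf L$ or $\mathbf F$ takes one of $p^C$ values. By (4) and a union bound, with probability tending to one,

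$$G_{I\times J}(\rho^\theta)\le C(|I|+|J|)\log p \tag{11}$$

for all blocks $I\times J$ and all grid fits. By (5), the fits we need to consider have $D(\rho)\le Cp\log p$.

*Step 2: special rows and columns.* By (6), at most $Cp^{2-\gamma}\log p$ entries have $|z_{ij}|>\delta$. Let $Q$ be the set of columns with more than $w=p^{1-\gamma/2}$ such entries, so that $|Q|\le Cw\log p$. Lemma 5, applied to the other columns, gives a set $R$ of at most $Cw$ rows such that every entry of $R^c\times Q^c$ is moderate.

*Step 3: rows and columns must share the rank.* Suppose first that $T\ge1$, and put $\sigma=p^{-\gamma/3}$. Let $\mathbf S_L$ be the second moment matrix of the vectors $(\mathbf l_{i\cdot},-1)$ over $i\notin R$. Let $\mathbf S_F$ be that of $(\mathbf f_{j\cdot},1)$ over $j\notin Q$. By (6),

$$\operatorname{tr}(\mathbf S_L\mathbf S_F)=\operatorname*{mean}_{R^c\times Q^c}\,(x_{ij}-1)^2\le Cp^{-\gamma}\log p\le\sigma^2 .$$

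For each of the two matrices, take the span of the eigenvectors with eigenvalue greater than $\sigma$. These spaces intersect trivially, since a common unit vector would make the trace exceed $\sigma^2$. Neither is zero, since both matrices have trace at least one. Their dimensions therefore satisfy $1\le d_L,d_F\le K$ and $d_L+d_F\le K+1$. It follows that

$$r_{d_L}(T)+r_{d_F}(T)\le r_K(T)+C. \tag{12}$$

This is immediate if one dimension is at most two. Otherwise it follows from $\log(e+T)\le1+T$.

The mean squared distance of each family of vectors from its space is at most $C\sigma$. Add to $R$ and $Q$ the indices whose distance exceeds $\sigma^{1/4}$. By Markov's inequality, we now have $|R|,|Q|\le Cp^{1-\gamma/6}$.

Drop the last coordinate, and approximate subspaces of $\mathbb R^K$ to accuracy $1/p$ by members of a fixed net of size $p^C$. Every $\mathbf f_{j\cdot}$ with $j\notin Q$ is then within $2\sigma^{1/4}$ of a net subspace $V_F$ of dimension at most $d_F$. So column $j$ of $\mathbf L\mathbf F^\top$ is within $\ell_\infty$-distance

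$$Cp^{-\gamma/12}\log p\le(1+T)^{-3}$$

of $\mathbf LV_F$, where the inequality uses (A). The same holds for the rows outside $R$, with a net subspace $V_L$ of dimension at most $d_L$.

If $T<1$, take $d_L=d_F=K$ and $V_L=V_F=\mathbb R^K$. Then (12) holds because $r_K(T)\le C$.

In either case, add one more row $i_0$ to $R$ and one more column $j_0$ to $Q$. Row $i_0$ is moderate outside $Q$, and column $j_0$ is moderate outside $R$.

*Step 4: the four blocks.* We bound $\theta G(\rho)$ on each block. The bounds hold for all the fits simultaneously, with probability tending to one.

On $R\times Q$, equations (5) and (11) give $o(p)$.

On $R^c\times Q^c$, equation (5) and Lemma 6(ii) with $t=2p$ give $Cp$, after a union bound over at most $4^p$ blocks.

On $R\times Q^c$, let $\mathbf L_R$ consist of the rows of $\mathbf L$ in $R$, with $i_0$ listed first. Let $\mathcal X$ be the set of vectors $\mathbf L_R\mathbf f$, with $\mathbf f$ on the grid, that have a moderate first coordinate and lie within $(1+T)^{-3}$ of $\mathbf L_RV_F$. This is a column model of dimension $d_F$, and it contains every fitted column of the block. There are at most $\exp(Cp^{1-\gamma/6}\log p)$ choices of $(R,Q,i_0,\mathbf L_R,V_F,d_F)$. Proposition 10 holds for all of them by a union bound, and gives $p\,r_{d_F}(T)+Cp$.

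On $R^c\times Q$, the transposed argument gives $p\,r_{d_L}(T)+Cp$.

Adding the four bounds and using (12), we obtain $\theta\Delta_K(c)\le p\,r_K(T)+Cp$. ∎
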